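# Inferring a tree from non-tottering path probabilities is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginalized graph kernel represents a vertex-labeled graph by the probabilities of the label sequences that a random walk reads on it. This paper studies whether a given rational vector of such probabilities, for paths of length at most $K$, has a pre-image. For non-tottering walks with a uniform starting vertex, the problem is shown to be undecidable for a fixed alphabet and every fixed $K\ge2$, both for trees and for connected graphs of unbounded degree. This holds even if the vector is the midpoint of the feature vectors of two trees, one of which is fixed. In contrast, over a fixed alphabet the problem is decidable in polynomial time if $K=1$, and also for trees of bounded degree if $K$ is fixed. Walks that may totter are studied as well. With a uniform start, the problem for connected graphs is decidable. With a stationary start and $K\ge4$, it is undecidable for trees and for connected graphs.

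**keywords:** Marginalized graph kernel; Pre-image; Random walk; Undecidability

## 1 Introduction

A graph kernel maps graphs to feature vectors, and the *pre-image problem* asks for a graph with a prescribed feature vector. A standard motivation is interpolation between chemical compounds: one takes the midpoint of the feature vectors of two compounds and looks for a third compound that is mapped to it [1, 2].

Akutsu, Fukagawa, Jansson and Sadakane [1] studied this problem for vectors that count labeled paths of length at most $K$. They gave an algorithm for trees that is polynomial in the size of the output when $K$, the alphabet and the maximum degree are fixed, and they proved several less restricted cases strongly NP-hard. Counts were adopted there as a simplification of the *marginalized graph kernel* [8], whose features are path probabilities. The extension to probabilities is the last question raised in [1].

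In this paper, we determine how far the result for trees survives that extension. As in [1], our main setting excludes *tottering*, that is, an immediate return along the edge just used [10]. The walk starts at a uniformly random vertex. We first observe that the existence of a tree can be decided in polynomial time when $K$, the alphabet and the maximum degree are fixed. Our main result is that without the degree bound there is no algorithm at all, already for $K=2$ and a fixed alphabet. More precisely, there is one tree $Y$ for which it is undecidable, given a tree $X$, whether the midpoint of the feature vectors of $X$ and $Y$ has a pre-image. In the positive instances the pre-image can be a tree, and in the negative instances no connected graph is a pre-image. Hence no computable function bounds the size of a smallest pre-image. The value $K=2$ is optimal, since we show that the case $K=1$ is decidable.

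The results on graphs in [1] do not depend on whether tottering is allowed. For probabilities this choice matters. If the walk may totter and starts uniformly, we show that realizability of a probability vector by a connected graph depends only on its support, and is decidable. If it starts from the stationary distribution instead, the problem is again undecidable for $K\ge4$.

Several related problems have been studied. Nagamochi [12] solved the counting problem for $K=1$, and Fazekas et al. [5] developed a general framework for inference from counts. Böker et al. [3] proved that realizing homomorphism counts is NP-hard for a fixed set of patterns. Gervens et al. [6] proved it NEXP-complete when the patterns are part of the input, and Zens et al. [18] proved a variant for induced subgraphs $\Sigma_2^P$-complete. In all these problems the input bounds the size of a solution, so they are decidable. Undecidability is known for realizing prescribed neighborhoods [4, 17] and for linear inequalities between homomorphism densities [7]. Those problems allow patterns of unbounded size that contain cycles, whereas our main result uses only paths of at most two edges and applies to trees. Nguyen [13] recently showed how to recover a graph from stationary label probabilities when the labels are drawn at random from a large alphabet. To our knowledge, the existence problem for path probabilities has not been classified before.

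We borrow three known ideas. Counters are encoded by prime powers, following Minsky [11]. The steps of a deterministic machine are treated as undirected, following Post [15]. Local structure is forced by making a sum of nonnegative terms vanish, as in [6, 7]. Two further ingredients are needed. First, path probabilities of length two can force arithmetic relations between the degrees of adjacent vertices. Second, a computation of unknown length can be inserted into a tree without changing any probability, so that it is required only for connectivity.

## 2 Problem definitions

Graphs whose feature vectors we consider are finite, simple and undirected, and have no isolated vertices. Each vertex $u$ has a degree $d(u)$ and a label $l(u)$ from an alphabet $\Sigma$. A *path* of length $k$ is a sequence of $k+1$ vertices in which consecutive vertices are adjacent; vertices may repeat. Let $\Sigma^{\le k}$ be the set of nonempty words with at most $k$ letters. We consider three models of a random walk.

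- **Non-tottering model.** The starting vertex is uniform, and the first step goes to a uniform neighbor. Each later step goes to a uniform neighbor other than the preceding vertex. If there is no such neighbor, the walk ends.
- **Tottering model.** The starting vertex is uniform, and every step goes to a uniform neighbor.
- **Stationary model.** The starting vertex is chosen with probability proportional to its degree, and every step goes to a uniform neighbor.

Let $\phi_u(t)$ be the probability that the walk from $u$ makes at least $|t|-1$ steps and that its first $|t|$ labels form the word $t$. Let $\mu(u)=1$ in the first two models and $\mu(u)=d(u)$ in the third. We define

$$w(t,G)=\sum_u\mu(u)\phi_u(t),\qquad \|G\|=\sum_u\mu(u)=\sum_{a\in\Sigma}w(a,G),$$

and $\boldsymbol w_K(G)=(w(t,G))_{t\in\Sigma^{\le K+1}}$. We write $w(t)$ when the graph is clear. The *feature vector of level* $K\ge 1$ is

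$$\boldsymbol p_K(G)=\boldsymbol w_K(G)/\|G\|.$$

The kernels of [8, 10] also stop the walk with some probability at each step. A constant rational stopping probability in $(0,1)$ multiplies each coordinate by a known positive factor, so we omit it.

**Definition 1** (**GIPP**: Graph Inference from Path Probabilities) *Given a rational vector $\boldsymbol v$ of level $K$, decide whether some connected graph $G$ satisfies $\boldsymbol p_K(G)=\boldsymbol v$.*

Such a graph *realizes* $\boldsymbol v$. In *GIPP for trees*, $G$ must be a tree. Both problems are recursively enumerable (r.e.), since one can try all graphs in turn. Running times refer to the binary length of $\boldsymbol v$.

## 3 Algorithms for decidable cases

### 3.1 Algorithm for trees of bounded degree

The decision version of [1, Theorem 3] carries over to probabilities by standard tools.

**Proposition 1** *In each model, GIPP for trees of maximum degree at most $D$ is decidable in polynomial time if $D$, $K$ and $\Sigma$ are fixed.*

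Proof. Root and order the tree. Annotate each vertex $u$ with its label, its number of children and the vector $(\mu(u)\phi_u(t))_{t\in\Sigma^{\le K+1}}$. There are finitely many annotations. Their correctness can be checked within distance $K$, so it is first-order definable, and the correctly annotated trees form a regular tree language [16].

The preorder traversals of these trees form a context-free language. By Parikh's theorem [14], the vectors counting the annotations therefore form a finite union of sets $\{\boldsymbol b+\sum_j n_j\boldsymbol c_j : n_j\in\mathbb Z_{\ge0}\}$, each with finitely many $\boldsymbol c_j$. The vector $\boldsymbol w_K$ is linear in these counts. For each set, the conditions $w(t)=\boldsymbol v(t)\sum_a w(a)$ form an integer linear program in a constant number of variables $n_j$. Such a program is solvable in polynomial time [9]. □

### 3.2 Algorithm for the tottering model

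The *support* of a vector is the set of words at which it is nonzero. We call $\boldsymbol v$ *consistent* if it is nonnegative, $\sum_{a\in\Sigma}\boldsymbol v(a)=1$, and $\boldsymbol v(t)=\sum_{a\in\Sigma}\boldsymbol v(ta)$ for all $t\in\Sigma^{\le K}$.

**Theorem 1** *In the tottering model, a rational vector $\boldsymbol v$ is realized by a connected graph if and only if it is consistent and has the same support as $\boldsymbol p_K(H)$ for some connected graph $H$. Consequently, GIPP is decidable in this model, and it is decidable in polynomial time if $K$ and $\Sigma$ are fixed.*

Proof. Necessity is clear. For sufficiency, let $S$ be the set of words with $K+1$ letters in the support. By consistency, it is enough to match $\boldsymbol v$ on the words with $K+1$ letters.

We first construct a weighted graph $H'$. For each $t\in S$, choose a path $(v_0,\dots,v_K)$ of $H$ that reads $t$. Add a new path $(u^t_0,\dots,u^t_K)$ with the same labels, and join $u_0^t$ to $v_1$. Give the edge $u^t_{j-1}u^t_j$ weight $M^j$ for an integer $M$, and give all other edges weight 1. Denote the weight of an edge $uv$ by $c_{uv}$.

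Let $\boldsymbol\psi_u$ be the distribution of the word read in $K$ steps from $u$ when edges are chosen in proportion to their weights. Mapping each $u^t_j$ to $v_j$ gives a label-preserving homomorphism from $H'$ to $H$, so $\boldsymbol\psi_u\in\mathbb Q^S$. The walk from $u_0^t$ reads $t$ with probability at least $(M/(M+1))^K$. For large $M$, the vectors $\boldsymbol\psi_{u_0^t}$ thus form a basis in which $\boldsymbol v|_S$ has positive coordinates. The vector $\boldsymbol v|_S-\varepsilon\sum_u\boldsymbol\psi_u$ also has positive coordinates for small rational $\varepsilon>0$. Hence there are positive integers $m_u$, one for each vertex of $H'$, such that

$$\boldsymbol v|_S=\frac{\sum_u m_u\boldsymbol\psi_u}{\sum_u m_u}.$$

Next we remove the weights. For each ordered pair of adjacent vertices, let $d_{uv}=(c_{uv}/m_u)\prod_x m_x$. Let $R$ be a common multiple of these integers, and replace each $u$ by a set $V_u$ of $Rm_u$ vertices labeled $l(u)$. For each edge $uv$, split $V_u$ into blocks of size $d_{vu}$ and $V_v$ into blocks of size $d_{uv}$. The numbers of blocks agree because $m_ud_{uv}=m_vd_{vu}$. Pair the blocks and join each pair completely.

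Each vertex of $V_u$ now has $d_{uv}$ neighbors in $V_v$, so the walk from it has word distribution $\boldsymbol\psi_u$. Let $G$ be any connected component, with $n_u$ vertices in $V_u$. Counting edges gives $n_ud_{uv}=n_vd_{vu}$. Since $H'$ is connected, $n_u/m_u$ is independent of $u$. Thus $G$ realizes $\boldsymbol v$.

It remains to test the condition on the support. Merge the vertices of $H$ from which the same words of $\Sigma^{\le K+1}$ can be read, keeping loops. By induction on the length of a word, each class reads the same words of $\Sigma^{\le K+1}$ as its members. A component of the bipartite double cover of this quotient is a simple connected graph with the same support as $H$. It has at most $2^{1+|\Sigma^{\le K+1}|}$ vertices. The possible supports can therefore be listed, and the list depends only on $K$ and $\Sigma$. □

### 3.3 Algorithm for level 1 feature vectors

The tottering and non-tottering models coincide for $K=1$, so Theorem 1 applies to both. At this level it also covers trees.

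**Theorem 2** *Let $K=1$ and let the starting vertex be uniform. Every vector realized by a connected graph is realized by a tree. Hence GIPP and GIPP for trees are decidable, in polynomial time if $\Sigma$ is fixed.*

Proof. Let $\boldsymbol v$ be realized by a connected graph, and let $S$ be the set of two-letter words in its support. Then $S$ is closed under reversal and connects all labels that occur. Fix $ab\in S$.

For each $t=t_1t_2\in S$, take a path graph with at least three vertices whose labels begin with $a,b,a$, end with $t_2$, and have all consecutive pairs in $S$. Attach $M$ leaves labeled $t_1$ to its last vertex, and call the result $T_t$. As $M$ grows, $\boldsymbol w_1(T_t)|_S/M$ tends to the unit vector of $t$. So for large $M$ there are positive integers $k_t$ such that $\sum_t k_t\boldsymbol w_1(T_t)$ is a multiple of $\boldsymbol v$.

Take $k_t$ copies of each $T_t$. Join one new vertex labeled $a$ to the second vertex of every copy, and delete the first vertex of one copy. The result is a tree. The walk reads $ab$ with probability 1 from the new vertex, as it did from the deleted one. From every second vertex it still reads $ba$ with probability 1. Thus $\boldsymbol w_1$ is unchanged, and the tree realizes $\boldsymbol v$. □

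## 4 Undecidability of graph inference

In Sections 4.1–4.3, we use the non-tottering model and fix $K\ge2$.

A *two-counter machine* has two nonnegative integer counters and finitely many states, including an initial state $\mathsf s$ and a different halting state $\mathsf h$. Every state except $\mathsf h$ has one instruction. An instruction either increments a counter, or tests a counter and decrements it if it is positive. It also names the next state for each outcome. We call each outcome of an instruction a *transition*. There is a fixed machine $\mathcal M$ for which the following problem is r.e.-complete [11, Chapter 14].

**HALTING**

**Instance:** An integer $i\ge0$.

**Question:** Does $\mathcal M$ reach state $\mathsf h$ from the configuration $(\mathsf s,i,0)$?

### 4.1 Construction of the trees

The configuration $(q,j,k)$ will be represented by a vertex with label $q$ and degree $5\cdot2^j3^k$. We first split the transitions into elementary operations. The operations $y=x$, $y=x+1$, $y=2x$ and $y=3x/2$ are described by the equation $L(x,y)=0$, where $L$ is respectively

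$$x-y,\qquad x-y+1,\qquad 2x-y,\qquad 3x-2y.$$

Their inverses are described by exchanging $x$ and $y$. Each of these polynomials satisfies

$$L(0,0)\in\{0,1\}\quad\text{and}\quad L(1,1)\in\{0,1\}.\tag{1}$$

We define a finite simple graph $\Lambda$, starting from the states of $\mathcal M$. For each transition from $q$ to $q'$, add a *route* from $q$ to $q'$, that is, a path whose internal vertices are new. Its first and last edges carry the identity operation. The edges between them carry the following operations, in order.

| Transition | Operations |
|---|---|
| increment counter 1 | $\times2$ |
| increment counter 2 | $\times2,\ \times\frac32$ |
| decrement counter 1 | $\times\frac12$ |
| decrement counter 2 | $\times\frac23,\ \times\frac12$ |
| counter 1 is zero | $+1,\ \times\frac12,\ \times2,\ -1$ |
| counter 2 is zero (first route) | $+1,\ \times\frac23,\ \times\frac32,\ -1$ |
| counter 2 is zero (second route) | $-1,\ \times\frac23,\ \times\frac32,\ +1$ |

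Finally, join two new vertices $\mathsf r$ and $\mathsf s'$ to $\mathsf s$ by edges carrying the identity. Let $Q$ be the vertex set of $\Lambda$. For an edge $ab$, let $L_{ab}$ be the polynomial of the operation from $a$ to $b$, with $L_{ba}(y,x)=L_{ab}(x,y)$.

Let $\Gamma$ be the infinite undirected graph on $Q\times\{3,4,\dots\}$ in which $(a,x)$ and $(b,y)$ are adjacent when $ab$ is an edge of $\Lambda$ and $L_{ab}(x,y)=0$. For an instance $i$ of HALTING, put

$$c=5\cdot2^i,\qquad \sigma=(\mathsf s,c),\qquad \sigma'=(\mathsf s',c),\qquad \rho=(\mathsf r,c).$$

**Lemma 1** *$\mathcal M$ halts on $i$ if and only if $\Gamma$ has a path from $\sigma$ to some $(\mathsf h,x)$. A shortest such path avoids the label $\mathsf r$.*

Proof. Call $(q,5\cdot2^j3^k)$ the *code* of $(q,j,k)$. By the table, a transition applies to a configuration exactly when one of its routes, started from the code, keeps all values integral. In that case all values are at least 3, and the route ends at the code of the next configuration. So a halting computation gives the required path.

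Conversely, take a shortest such path. It avoids the labels $\mathsf r$ and $\mathsf s'$, since vertices with these labels have only one neighbor. The operations are injective, so the path cannot turn around inside a route. It therefore consists of complete traversals of routes, forward or backward. Each traversal multiplies the value by $1$, $2^{\pm1}$ or $3^{\pm1}$ and ends at an integer. By induction, each traversal joins the codes of two configurations, one of which is the successor of the other. Since $\mathcal M$ is deterministic, it halts from a configuration if and only if it halts from its successor. Hence it halts on $i$. □

Let $\Sigma=Q\cup\{\mathsf m,\mathsf f,\mathsf z,\mathsf z'\}$, where the four added labels are new. A *chain* is a path of $\Gamma$, possibly extended at either end by a *tail symbol*. The tail symbol $Z$ may be placed next to an end labeled $\mathsf r$, and $Z'$ next to an end labeled $\mathsf h$. For a chain $\xi$, we construct a tree $T(\xi)$ as follows.

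- Each entry $(a,x)$ gives a vertex labeled $a$, called a *hub*. Consecutive hubs are adjacent.
- An entry $Z$ or $Z'$ gives a *tail*: a path graph on $4K$ vertices, all labeled $\mathsf z$ or all labeled $\mathsf z'$ respectively. One end of the tail is joined to the neighboring hub. Its two middle vertices are called *ports*.
- The hub of $(a,x)$ receives one leaf labeled $\mathsf m$, and as many leaves labeled $\mathsf f$ as are needed to make its degree $x$. This is possible because $x\ge3$.

We write $W(\xi)=\boldsymbol w_K(T(\xi))$. These vectors satisfy two additive rules.

**Lemma 2** *If $\alpha\omega\beta$ is a chain and $\omega$ is a path of $\Gamma$ with at least $2K$ entries, then*
$$W(\alpha\omega\beta)+W(\omega)=W(\alpha\omega)+W(\omega\beta).$$

Proof. Group the starting vertices by entries, placing each leaf of a hub with that hub. The contribution of an entry is determined by the part of the chain within $K$ positions of it. Write $\omega=\omega_1\omega_2$, where both parts have at least $K$ entries. The entries of $\alpha\omega_1$ contribute equally to $\alpha\omega\beta$ and $\alpha\omega$, and those of $\omega_2\beta$ contribute equally to $\alpha\omega\beta$ and $\omega\beta$. The entries of $\omega_1$ contribute equally to $\omega$ and $\omega\beta$, and those of $\omega_2$ contribute equally to $\omega$ and $\alpha\omega$. This matches all terms of the two sides. □

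**Lemma 3** *Let $G$ be obtained from the disjoint union of $T(\xi_1),\dots,T(\xi_n)$ by adding edges between ports of equal label. Then $\boldsymbol w_K(G)=\sum_jW(\xi_j)$.*

Proof. If a starting vertex is at distance at least $K$ from every port, the new edges do not affect the first $K$ steps from it. Suppose that it is within distance $K-1$ of a port, say one labeled $\mathsf z$. With or without the new edges, all vertices within distance $2K-1$ of that port are labeled $\mathsf z$, and none within distance $2K-2$ is a leaf. In both graphs the walk thus makes $K$ steps and reads $\mathsf z^{K+1}$ with probability 1. □

We can now define the two trees. Let $\alpha=(Z,\rho)$, let $\omega=(\sigma,\sigma',\sigma,\dots,\sigma',\sigma)$ have $2K+1$ entries, and put

$$X_i=T(\alpha\omega).$$

Let $\mathcal Y$ be the set of all chains that contain $Z'$ and have no entry labeled $\mathsf r$. The vectors $W(\eta)$ for $\eta\in\mathcal Y$ span a nonzero rational space of finite dimension. Choose $\eta_1,\dots,\eta_e\in\mathcal Y$ whose vectors form a basis. Join $T(\eta_1),\dots,T(\eta_e)$ in a row by edges between ports labeled $\mathsf z'$, and call the resulting tree $Y$. By Lemma 3,

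$$\boldsymbol w_K(Y)=\sum_{j=1}^e W(\eta_j).$$

The reduction maps $i$ to the midpoint

$$\boldsymbol v_i=\tfrac12\bigl(\boldsymbol p_K(X_i)+\boldsymbol p_K(Y)\bigr).$$

We do not need a procedure for finding the basis. The tree $Y$ is one finite object independent of $i$, so the map $i\mapsto\boldsymbol v_i$ is computable.

### 4.2 From a computation to a tree

**Lemma 4** *If $\mathcal M$ halts on $i$, then $\boldsymbol v_i$ is realized by a tree in which every vertex has at most three neighbors that are not leaves.*

Proof. By Lemma 1, there is a sequence $\beta$ that avoids the label $\mathsf r$, ends with $Z'$, and makes $\omega\beta$ a chain. Let $\overline\beta$ be its reversal. Since $\omega$ is a palindrome, $T(\overline\beta\omega)$ and $T(\omega\beta)$ are isomorphic. Lemma 2 gives

$$W(\alpha\omega\beta)+W(\omega)=\boldsymbol w_K(X_i)+W(\omega\beta),$$
$$W(\overline\beta\omega\beta)+W(\omega)=2W(\omega\beta).$$

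Subtracting, we obtain

$$W(\alpha\omega\beta)=\boldsymbol w_K(X_i)+W(\overline\beta\omega\beta)-W(\omega\beta).$$

Both $\overline\beta\omega\beta$ and $\omega\beta$ belong to $\mathcal Y$. Hence there are integers $k\ge1$ and $k_1,\dots,k_e$ such that

$$k\,W(\alpha\omega\beta)=k\,\boldsymbol w_K(X_i)+\sum_j k_jW(\eta_j).\tag{2}$$

Choose an integer $R$ so large that all the following numbers are positive, and place in a row, in this order,

- $R\|Y\|-k$ copies of $X_i$,
- $k$ copies of $T(\alpha\omega\beta)$,
- $R\|X_i\|-k_j$ copies of $T(\eta_j)$, for each $j$.

The trees of the first group have ports labeled $\mathsf z$, those of the last group have ports labeled $\mathsf z'$, and those of the middle group have both. We can therefore join each two consecutive trees by an edge between ports of equal label, using no port twice. The result is a tree $G$ with the stated restriction on neighbors. By Lemma 3 and (2),

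$$\boldsymbol w_K(G)=R\|Y\|\,\boldsymbol w_K(X_i)+R\|X_i\|\,\boldsymbol w_K(Y)=2R\|X_i\|\|Y\|\,\boldsymbol v_i.$$

Thus $\boldsymbol p_K(G)=\boldsymbol v_i$. □

### 4.3 From a graph to a computation

In an arbitrary graph over $\Sigma$, we call the vertices with labels in $Q$ hubs. The graph is *marked* if all vertices labeled $\mathsf m$ or $\mathsf f$ are leaves, and every hub has degree at least 2 and exactly one neighbor labeled $\mathsf m$. Every tree $T(\xi)$ is marked. The next lemma shows what level 2 reveals about the degrees of adjacent hubs.

**Lemma 5** *Let $a,b\in Q$. Let $F(x,y)$ be a polynomial of degree at most 2 in each variable and of total degree at most 3, with $F(0,0)=F(1,1)=0$. There is a linear form whose value at $\boldsymbol w_2(G)$, for every marked graph $G$, is*

$$\sum_{(u,v)}\frac{F(d(u),d(v))}{d(u)(d(u)-1)\,d(v)(d(v)-1)},\tag{3}$$

*where $(u,v)$ ranges over the adjacent pairs with $l(u)=a$ and $l(v)=b$.*

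Proof. Write $x=d(u)$ and $y=d(v)$. With all sums over these pairs, a marked graph satisfies

$$w(ab)=\sum\frac1x,\qquad w(\mathsf mab)=\sum\frac1{x-1},\qquad w(ab\mathsf m)=\sum\frac1{x(y-1)},$$

$$w(ba)=\sum\frac1y,\qquad w(\mathsf mba)=\sum\frac1{y-1},\qquad w(ba\mathsf m)=\sum\frac1{(x-1)y}.$$

The polynomials $x(x-1)$, $x-1$ and $x$ form a basis of the polynomials in $x$ of degree at most 2. Expand $F$ in the nine products of this basis with the corresponding basis in $y$. The coefficient of $x(x-1)y(y-1)$ is zero because of the total degree. The coefficients of $(x-1)(y-1)$ and $xy$ are $F(0,0)$ and $F(1,1)$, which are also zero. Dividing the other six products by $x(x-1)y(y-1)$ gives exactly the six summands above. □

**Lemma 6** *If a connected graph $G$ realizes $\boldsymbol v_i$, then $\mathcal M$ halts on $i$.*

Proof. Call $X_i,T(\eta_1),\dots,T(\eta_e)$ the *reference trees*. The vector $\boldsymbol w_K(G)$ is a positive linear combination of their vectors. So $G$ satisfies every homogeneous linear equation in the $w(t)$ that all reference trees satisfy. Moreover, $G$ contains both labels $\mathsf z$ and $\mathsf z'$.

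First, $G$ is marked. The equations $w(a\mathsf mb)=w(a\mathsf fb)=0$ for all $a,b\in\Sigma$ show that the vertices labeled $\mathsf m$ or $\mathsf f$ are leaves. For $a\in Q$, the equation $w(\mathsf ma\mathsf m)=0$ shows that a hub labeled $a$ has at most one neighbor labeled $\mathsf m$. The equation $w(\mathsf ma)=w(a)$ then shows that it has exactly one. A hub of degree 1 would form a component with this neighbor, which is impossible because $G$ is connected and contains $\mathsf z$.

Second, let $u,v$ be adjacent hubs with labels $a,b$. Then $w(ab)>0$, so $ab$ is an edge of $\Lambda$. Put $L=L_{ab}$. By (1), Lemma 5 applies to

$$F=L(L-1).$$

The sum (3) vanishes on the reference trees, and hence on $G$. Its terms are nonnegative because $L$ takes integer values. Thus $L$ has value 0 or 1 on the degrees of every pair in the sum. Now apply Lemma 5 to

$$F=L\cdot x(y-1).$$

This sum also vanishes on $G$, and its terms are now known to be nonnegative. Therefore $L_{ab}(d(u),d(v))=0$.

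Third, every hub labeled $\mathsf r$ has degree $c$. The only such hub in the reference trees lies in $X_i$. It has degree $c$ and one neighbor labeled $\mathsf s$. The equations $w(\mathsf{srs})=0$ and $w(\mathsf{rs})=w(\mathsf{rm})$ therefore hold in $G$, and they show that each hub labeled $\mathsf r$ has exactly one neighbor labeled $\mathsf s$. It follows that, in $G$ and in the reference trees,

$$w(\mathsf r)-c^2w(\mathsf{rm})+(c-1)^2w(\mathsf{mrs})=\sum_{l(u)=\mathsf r}\left(1-\frac{c^2}{d(u)}+\frac{(c-1)^2}{d(u)-1}\right)=\sum_{l(u)=\mathsf r}\frac{(d(u)-c)^2}{d(u)(d(u)-1)}.$$

This vanishes on the reference trees, and hence on $G$, which proves the claim.

Finally, take a shortest path in $G$ from the vertices labeled $\mathsf z$ to the vertices labeled $\mathsf z'$. It has internal vertices because $w(\mathsf{zz}')=0$. These are not leaves and are not labeled $\mathsf z$ or $\mathsf z'$, so they are hubs. Each has degree at least 3, since it has two neighbors on the path and one labeled $\mathsf m$. For $a\in Q$, we have $w(\mathsf za)=0$ unless $a=\mathsf r$, and $w(a\mathsf z')=0$ unless $a=\mathsf h$. The pairs $(l(u),d(u))$ of the internal vertices thus form a path of $\Gamma$ from $\rho$ to some $(\mathsf h,x)$. Since $\rho$ is adjacent to $\sigma$, Lemma 1 shows that $\mathcal M$ halts on $i$. □

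Lemmas 4 and 6 together give the main result.

**Theorem 3** *There is an alphabet $\Sigma$ such that, in the non-tottering model and for every fixed $K\ge2$, both GIPP and GIPP for trees are r.e.-complete, and hence undecidable. This holds even for the inputs $\frac12(\boldsymbol p_K(X)+\boldsymbol p_K(Y))$, where $X$ is a given tree and $Y$ is a fixed tree depending only on $K$.*

The same reduction applies to every class of connected graphs that contains the trees of Lemma 4, such as the outerplanar or the planar graphs. In particular, Proposition 1 fails in this model for $D=3$ if leaves are exempted from the count of neighbors.

The reduction also applies to the search for a nearest graph, which corresponds to the problem GIPF-M of [1]. Distances below are taken in any fixed norm.

**Corollary 1** *In the setting of Theorem 3, the following hold both for trees and for connected graphs.*

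*(a) No computable function of a realizable vector bounds the number of vertices of its smallest pre-image.*

*(b) It is undecidable whether the distance from $\boldsymbol p_K(G)$ to a given rational vector attains a minimum over $G$.*

Proof. A computable bound would allow us to decide GIPP by exhaustive search. This includes a bound defined only on the realizable vectors if it is required to terminate on all inputs, which is how we understand (a).

For (b), place $R\|Y\|$ copies of $X_i$ in a row, followed by $R\|X_i\|$ copies of each $T(\eta_j)$. Join consecutive trees at ports, using no port twice. All new edges except one satisfy the hypothesis of Lemma 3. The remaining edge joins $\mathsf z$ to $\mathsf z'$, and it affects a number of starting vertices bounded in terms of $K$. The feature vector of this tree therefore tends to $\boldsymbol v_i$ as $R$ grows. So the infimum of the distance is 0 for every $i$, and it is attained exactly when $\mathcal M$ halts on $i$. □

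### 4.4 Undecidability in the stationary model

We now use the stationary model and fix $K\ge4$. The plan is the same, but the counters are stored in proportions of neighbors instead of degrees.

Let each route of $\Lambda$ have three edges. The middle edge carries the transition itself, and the outer edges carry the identity. Attach $\mathsf r$ and $\mathsf s'$ as before. The vertices of $\Gamma$ are now the triples $(a,j_1,j_2)$ with $a\in Q$ and integers $j_1,j_2\ge0$. Two triples are adjacent if an edge of $\Lambda$ joins their labels and its operation takes one to the other. Let $\sigma$, $\sigma'$ and $\rho$ have labels $\mathsf s$, $\mathsf s'$ and $\mathsf r$, and counters $(i,0)$. The operations are again injective, so Lemma 1 holds by the same argument.

Put $x_k=2^{-j_k}$. An operation relates the values $x_k$ before it to the values $y_k$ after it by the affine equations

$$y_k=x_k,\qquad y_k=x_k/2,\qquad y_k=2x_k,\qquad\text{or}\qquad x_k=y_k=1,\tag{4}$$

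according as counter $k$ is untouched, incremented, decremented or found to be zero.

We modify $T(\xi)$ as follows, adding the necessary labels to $\Sigma$.

- Each edge between consecutive entries, with end labels $a$ and $b$, is subdivided by a vertex labeled $[ab]=[ba]$. This includes the edges to tails. Note that $a\ne b$.
- The hub of $(a,j_1,j_2)$ has degree $\Delta=2^{2+j_1+j_2}$. For $k=1,2$, it has $\Delta x_k/4$ leaves labeled $a_k$ and $\Delta(1-x_k)/4$ leaves labeled $\bar a_k$. Its other $\Delta/2\ge2$ neighbors are the subdividing vertices and leaves labeled $a_0$.

Lemma 2 still holds if each subdividing vertex is grouped with the entry on its left. In Lemma 3 we now join trees by *identifying* two ports of equal label. The contributions of vertices at distance at least $K$ from the ports are unchanged. The other vertices still read a constant word with probability 1, and their total degree is unchanged for each of the two labels. So $\boldsymbol w_K$ is again additive. We define $X_i$, $Y$ and $\boldsymbol v_i$ with this way of joining. The proof of Lemma 4 then shows that some tree realizes $\boldsymbol v_i$ whenever $\mathcal M$ halts on $i$.

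**Lemma 7** *In the stationary model, if a connected graph $G$ realizes $\boldsymbol v_i$, then $\mathcal M$ halts on $i$.*

Proof. As in Lemma 6, homogeneous linear equations in the $w(t)$ pass from the reference trees to $G$. In particular, two labels are adjacent in $G$ only if they are adjacent in a reference tree.

For a letter $a$ and possibly empty words $t,t'$, reversibility of the walk gives

$$\sum_u d(u)\,\phi_u(at)\,\phi_u(at')=w(\overline t\,a\,t'),\tag{5}$$

where $\overline t$ is the reversal of $t$. Let $g(u)$ be a fixed linear combination of values $\phi_u(t)$ with $t\in\Sigma^{\le3}$. By (5), $\sum_ud(u)g(u)^2$ is a linear form in $\boldsymbol w_4$. So if $g$ vanishes at all vertices of the reference trees, it vanishes at all vertices of $G$.

For $a\in Q$, call $a_0,a_1,a_2,\bar a_1,\bar a_2$ and the labels $[ab]$ the *satellites* of $a$. Put $\theta(o)=1/2$ for $o=[ab]$, and $\theta(o)=1$ for the other satellites. For a hub $u$ labeled $a$ and a vertex $v$ whose label $o$ is a satellite of $a$, define

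$$x_k(u)=4\phi_u(aa_k),\qquad x_k^a(v)=4\phi_v(oaa_k)/\theta(o).$$

The preceding observation transfers the following identities to $G$. Constant terms are expressed by the one-letter values $\phi_u(a)$, which are indicators of labels.

1. $\phi_v(oa)=\theta(o)$. Hence $x_k^a(v)$ is the mean of $x_k$ over the neighbors of $v$ labeled $a$.
2. $\phi_u(aa_k)+\phi_u(a\bar a_k)=1/4$. Hence $x_k(u)\le1$.
3. Every hub labeled $\mathsf r$ has $(x_1,x_2)=(2^{-i},1)$.
4. If $v$ is labeled $[ab]$ with $a,b\in Q$, then $x_k^a(v)$ and $x_k^b(v)$ satisfy the equations (4) of the edge $ab$.

Now sum over all edges $uv$ with $l(u)=a$. By identity 1 and (5),

$$\sum_{uv}\bigl(x_k(u)-x_k^a(v)\bigr)^2=\sum_{uv}x_k(u)^2-\sum_{uv}x_k^a(v)^2=16\,w(a_kaa_k)-16\sum_o\frac{w(a_k\,a\,o\,a\,a_k)}{\theta(o)},$$

where $o$ ranges over the satellites of $a$. This vanishes on the reference trees, where each such $v$ has just one neighbor labeled $a$. Hence $x_k(u)=x_k^a(v)$ on every such edge of $G$.

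Call a hub $u$ *good* if $(x_1(u),x_2(u))=(2^{-j_1},2^{-j_2})$ for a triple $(l(u),j_1,j_2)$ in the component of $\sigma$ in $\Gamma$. By identity 3, the hubs labeled $\mathsf r$ are good. Suppose that a hub $u'$ shares a neighbor with a good hub $u$. If their labels agree, so do their values. Otherwise their values satisfy (4). The values of $u'$ are then integer powers of 2 and are at most 1, so they encode a neighbor in $\Gamma$ of the triple of $u$. In both cases $u'$ is good.

A shortest path from the vertices labeled $\mathsf z$ to those labeled $\mathsf z'$ begins with the labels $\mathsf z,[\mathsf{zr}],\mathsf r$ and ends with $\mathsf h,[\mathsf{hz}'],\mathsf z'$. In between, it alternates between hubs and vertices with satellite labels. Hence some hub labeled $\mathsf h$ is good, and $\mathcal M$ halts on $i$ by Lemma 1. □

This proves the following.

**Theorem 4** *There is an alphabet such that, in the stationary model and for every fixed $K\ge4$, both GIPP and GIPP for trees are r.e.-complete. This holds even for midpoints of the feature vectors of a given tree and a fixed tree.*

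## 5 Conclusion

We have studied the pre-image problem for path probabilities, which was left open in [1]. For fixed $K$ and a fixed alphabet, sufficiently large in the undecidable cases, the results are as follows.

- In the non-tottering model, GIPP is decidable in polynomial time for $K=1$ and undecidable for every $K\ge2$, both for trees and for connected graphs.
- In the tottering model, GIPP for connected graphs is decidable in polynomial time.
- In the stationary model, GIPP is undecidable for every $K\ge4$, both for trees and for connected graphs.
- In all three models, GIPP for trees of bounded degree is decidable in polynomial time.

Our proofs do not settle the following cases:

- trees of unbounded degree in the tottering model with $K\ge2$,
- the smallest level at which the stationary model becomes undecidable,
- small alphabets, such as the binary alphabet.
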